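# Freezing, Coarsening and Aging in One-Dimensional Wealth-Mediated Strategy Evolution with Alternating Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wealth-mediated rock-paper-scissors dynamics of Olson, Belmonte and Griffin on the infinite 1D lattice, at any fixed temperature and from uniformly random strategies. We make one change: even and odd players revise in alternate rounds. Let $\epsilon$ be the winning bonus and $\delta$ the tie bonus. We prove that communities freeze if $\epsilon<2\delta$ and grow without bound if $\epsilon\ge2\delta$. For $2\delta\le\epsilon<3+5\delta$ we find the growth law. The mean community size is asymptotic to a constant times $\sqrt{\log t}$ when $\epsilon>2\delta$. On the critical line $\epsilon=2\delta$, which contains the standard game, it is asymptotic to a constant times $\sqrt{\log^*t}$, where $\log^*$ is the iterated logarithm. In the same range the system ages according to an arcsine law that does not depend on temperature.

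## I. Introduction

In most of evolutionary game theory a strategy spreads because of what it earns now [2,3]. Organisms also carry reserves, so a strategy may be imitated because of what it earned in the past. Olson, Belmonte and Griffin [1] proposed a lattice model of this effect. Players bank their rock-paper-scissors (RPS) payoffs and draw new strategies from a Boltzmann distribution weighted by nearby banks. Single-strategy communities then form.

By examining one boundary with its surroundings held fixed, these authors predicted stationary communities when the winning bonus $\epsilon$ is less than twice the tie bonus $\delta$, and drifting communities when it is greater. At $\epsilon=2\delta$ they noted that a boundary must eventually move, but described the communities as effectively fixed. Their simulations suggested a natural mean community size in all three cases. They asked where this size comes from and whether the system is a glass.

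Cyclic competition without memory has a substantial rigorous theory. Bramson and Griffeath [4] determined when cyclic particle systems on the line fixate, and Foxall and Lyu [5] proved clustering for three and four colors. Fisch [6] found the $t^{-1/2}$ boundary density of the three-color cyclic automaton, whose boundaries undergo ballistic annihilation. That process is described by the moving maximum of a height function [7,8]. Accumulated wealth has been studied in cooperation games [9,10], and Lee, Jeong and Lee [10] relate the wealth profile at a single boundary to its occupation times. Logarithmic coarsening and aging arise by other mechanisms in driven lattice gases [11,12]. We know of no previous rigorous treatment of the many-boundary problem in [1].

In this paper we answer the two questions of [1] on the infinite line, with even and odd players revising alternately. A finite limiting community size exists exactly when $\epsilon<2\delta$. For $2\delta\le\epsilon<3+5\delta$, the boundaries asymptotically perform ballistic annihilation on a slow clock. The clock is logarithmic above the critical line and equals $\log^*t$ on it. This gives the growth law and an exact aging function.

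Our clustering argument is in the spirit of [5], and the passage from heights to densities follows [6–8]. The main work is to control the wealth landscape, which can reverse, merge and jam the boundaries. In [1] all players revise simultaneously. Neighbors can then swap strategies and create boundaries, and for that schedule we prove only the weaker statement in the remark ending Section III.

Section II defines the model. Section III states the results and proves the phase transition. Section IV proves the scaling and aging laws, and Section V concludes.

## II. Model

Player $x\in\mathbb Z$ has a strategy $\sigma_x(t)\in\mathbb Z_3$, where $i+1$ beats $i$, and a bank $B_x(t)$. A win pays $2+\epsilon$, a tie pays $1+\delta$ and a loss pays $0$, where $\epsilon,\delta\ge0$ and $\delta<1+\epsilon$. After rescaling the inverse temperature $\beta\in(0,\infty)$, we may assume that a tie pays $1$ and a win pays
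$$w=\frac{2+\epsilon}{1+\delta}>1 .$$
Thus $\epsilon=2\delta$ means $w=2$, and $\epsilon<3+5\delta$ means $w<5$. The three main matrices simulated in [1] have $w=4/3$, $2$ and $4$.

Let $p_x(t)$ be the total payoff of $x$ against its two neighbors in $\sigma(t)$. Initially the banks are zero and the strategies are independent and uniform. Round $t\ge1$ has two steps.

1. Every player sets $B_x(t)=B_x(t-1)+p_x(t-1)$.
2. Every player $x\equiv t\pmod 2$ independently chooses strategy $i$ with probability proportional to $e^{\beta N_i}$, where
$$N_i=\sum_{|y-x|\le1}B_y(t)\,\mathbf 1\{\sigma_y(t-1)=i\}.$$
The other players keep their strategies.

The law of the process is invariant under reflection and under cyclic relabeling of strategies. It is invariant and ergodic under even shifts. A *community* is a maximal interval of players with one strategy. The mean community size is $1/\rho(t)$, where
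$$\rho(t)=\Pr[\sigma_0(t)\ne\sigma_1(t)].$$

For $w\ge2$ we define the *clock*
$$\ell(t)=\begin{cases}\log^*t,&w=2,\\ \log t/\log\mu,&w>2.\end{cases}$$
Here $\log^*t$ is the number of logarithms needed to bring $t$ to at most $1$, and $\mu>1$ is the larger root of
$$(w-2)\mu^2-(w+1)\mu+1=0 .$$

## III. Theoretical Analysis

Both theorems concern the model of Section II and hold for every $\beta\in(0,\infty)$.

**Theorem 1.**

(a) *If $\epsilon<2\delta$, then almost surely every player changes strategy finitely often, and $\rho(t)$ has a positive limit.*

(b) *If $\epsilon\ge2\delta$, then almost surely every player changes strategy infinitely often, and $\rho(t)\to0$.*

**Theorem 2.** *Let $2\delta\le\epsilon<3+5\delta$. There is a constant $\chi=\chi(\beta,w)\in(0,\infty)$ such that the following hold as $t\to\infty$.*

(a) *$\rho(t)\sim\chi/\sqrt{\pi\ell(t)}$.*

(b) *The number of changes made by player $0$ up to time $t$, divided by $\chi\sqrt{\ell(t)}$, converges in law to $\max_{|y|\le1}W(y)$, where $W$ is a standard two-sided Brownian motion.*

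(c) *If $s\le t$ and $\ell(t)/\ell(s)\to\theta\in[1,\infty)$, then*
$$\Pr[\text{player }0\text{ makes no change during }(s,t]]\to\frac2\pi\arcsin\frac1\theta .$$

### A. Walls and Noise

Edge $k$ joins players $k$ and $k+1$. It carries a *right wall* if $k$ beats $k+1$, and a *left wall* if $k+1$ beats $k$. A player with walls on both sides is a *singleton*. It is a *peak* if it wins both games, a *pit* if it loses both, and a *ledge* otherwise. Since neighbors never revise together, each change of strategy falls into one of four cases.

**Case 1: Push.** The player ties with one neighbor and copies the other, who is said to push it. One wall moves by one edge and keeps its type. The move is an *advance* if the pusher was the winner and a *retreat* otherwise. Right walls advance to the right.

**Case 2: Annihilation.** A peak or pit copies its neighbors, and two walls die.

**Case 3: Merger.** A ledge copies a neighbor. Two walls die and one is born.

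**Case 4: Mutation.** The player adopts a strategy absent from its neighborhood. Any walls on its edges die, and two are born.

Annihilations and mergers are called *collisions*. Without mutations, a peak can be created only by a retreat or a merger. If these are absent too, a ledge can be created only when a wall advances up to a wall of the same type.

We realize the Boltzmann rule by letting the player maximize $N_i+\xi_i(x,t)$, where the variables $\beta\xi_i(x,t)$ are independent standard Gumbel variables. The *noise* at $x$ consists of these variables and $\sigma_x(0)$. Put $\kappa=\kappa(t)=(\log t)^2$. Call $x$ *$T$-typical* if:

- **(T1)** $|\xi_i(x,t)-\xi_j(x,t)|\le\kappa(t)$ for all $i,j$ and all $t>T$.
- **(T2)** For every integer $u\ge T$ and every $i$, player $x$ revises in some round $t\in(u,e^{u^2}]$ in which $\xi_i(x,t)$ exceeds the other two variables by more than $u^{3/2}$.

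The probability of failure is at most
$$\sum_{t>T}6e^{-\beta(\log t)^2}+\sum_{u\ge T}3\exp\big(-c\,e^{u^2-\beta u^{3/2}}\big).$$
This is *negligible*, meaning that it decays faster than every power of $T$. By the Borel–Cantelli lemma, almost surely,
$$\text{all players in }[-T^2,T^2]\text{ are }T\text{-typical for all large }T.\tag{1}$$

### B. Motion of a Wall

In Lemmas 1–4, $T$ is large, the players whose choices are discussed are $T$-typical, and all times are at least $2T$. Constants $c,C>0$ depend only on $w$. We write $\Delta$ for the increment in one round. Every statement also holds in mirror image.

We have $0\le p_x\le2w$ and $p_x+p_{x+1}\ge\min(2,w)>1$. Also $p_x\le1+w$ unless $x$ is a peak. Some strategy always has $N_i\ge t/3$, so typical players do not mutate after time $T$. The central quantity is the margin
$$D_k=B_{k+1}+B_{k+2}-B_k .$$
If $k$ pushes $k+1$, then $D_k\le\kappa$. If $D_k<-\kappa$ when $k+1$ revises, then $k+1$ takes the strategy of $k$. At an isolated right wall $\Delta D_k=2-w$, which is the computation behind the prediction in [1].

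**Lemma 1.** *There are constants $m$ and $\alpha>0$ with the following properties.*

(a) *$B_x(t)\ge t/6$.*

(b) *For every $t$, any $m$ consecutive edges include an edge $k$ with $D_k>\kappa$ throughout $[t,(1+\alpha)t]$. Hence no wall is displaced by $m$ edges in that period.*

(c) *A wall makes fewer than $m$ retreats, and none after an advance. If it is alive at time $u$, it makes none after time $2u$.*

*Proof.* (a) Consider a revision of $x$ in a round $s\in(t/2,t)$. If $x$ is not a pit, then $p_x(s-1)\ge1$. If it is a pit and changes, then $p_x(s)=2$. If it is a pit and stays, then $B_x\ge B_{x+1}-\kappa$, so $B_x(s)\ge s/3\ge t/6$. If the last case never occurs, the first two give $B_x(t)\ge t/4-2$.

(b) For even $m\ge8w$,
$$\sum_{j=k}^{k+m-1}D_j=B_{k+m}-B_k+\sum_{j=k+2}^{k+m+1}B_j\ge\Big(\frac m2-2w\Big)t\ge\frac{mt}4 .$$
So some $D_j(t)\ge t/4$. Since $|\Delta D_j|\le4w$, we can take $\alpha=1/(32w)$.

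(c) While a left wall sits on edge $k$, we have $p_k\le w$ and $p_{k+1}+p_{k+2}>w+1$. Hence
$$\Delta D_k>1,\tag{2}$$
and a retreat requires $D_k\le\kappa$. If the wall arrived by an advance, then $B_{k+2}\ge B_k+B_{k+1}-\kappa$ on arrival. By (a), $D_k\ge2B_{k+1}-\kappa\ge t/4$. By (2) this bound persists, so the wall cannot retreat.

In general, a wall that stays through a revision of $k+1$ has $D_k\ge-\kappa$ at that moment. By (2), it can retreat only within the next $4\kappa$ rounds. Thus each retreat after time $u$ comes within $5\kappa$ rounds of the previous one, or of $u$. By (b) there are fewer than $m$ of them, all before time $2u$. ∎

**Lemma 2.** *Let $w\ge2$. Suppose a right wall sits on edge $k$ and player $k$ is not a ledge. Each of the following situations can last at most $C$ clock units:*

(i) *$k+1$ is a singleton;*

(ii) *$k+1$ ties with $k+2$, and either $k$ is a peak or edge $k+2$ carries no right wall.*

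*Proof.* We have $p_k\ge1+w$. In (i), $p_{k+1}\le w$, so $\Delta(B_{k+1}-B_k)\le-1$. In (ii), $\Delta D_k\le2-w$. If the situation starts at time $u$, the relevant margin starts at $4wu$ or less. It falls below $-\kappa$ by time $Cu$ and forces $k+1$ to change, except in (ii) with $w=2$. There it stays below $u^{3/2}$, and (T2) forces a change by time $e^{u^2}$. ∎

Call edge $k$ *jammed* if edges $k$ and $k+2$ carry right walls and edge $k+1$ carries no wall. The next lemma is the source of the restriction $w<5$.

**Lemma 3.** *Let $1<w<5$. Suppose that during $[u,t]$ none of the players $k-1,\dots,k+3$ is a peak or changes by a retreat or a merger. If $t\ge Cu$ and edge $k$ is jammed at time $t$, then $D_k(t)\ge ct$.*

*Consequently, where there have been no peaks, retreats or mergers since time $u$, no ledge is created after time $Cu$.*

*Proof.* Define
$$F=D_{k-1}+D_k+D_{k+1}=B_{k+1}+2B_{k+2}+B_{k+3}-B_{k-1},$$
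$$F'=D_{k-1}+D_k=2B_{k+1}+B_{k+2}-B_{k-1}.$$
Each of the edges $k+1$ and $k+2$ contributes $3$, $w$ or $2w$ to $\Delta F$. Therefore
$$\Delta F\ge2\min(3,w)-1-w>0,$$
and $F(s)\ge cs$ for $Cu\le s\le t$.

When a right wall arrives on edge $k+2$ at such a time $s$, we have $D_{k+1}\le\kappa$, so $F'(s)\ge cs$ with a smaller $c$. While it stays, edge $k+2$ contributes $w$ to $\Delta F'$. Edge $k+1$ contributes $3$ or $2w$, because $k+2$ is not a peak. Thus $\Delta F'\ge1$. Enlarging $C$ to cover a wall that arrived earlier, we get $F'(s)\ge cs$ whenever $s\ge Cu$ and edge $k+2$ carries a right wall.

A jam can begin in two ways.

- A wall advances onto edge $k$. Then $D_{k-1}\le\kappa$, so $D_k=F'-D_{k-1}\ge cs$.
- The ledge $k+1$ pushes $k+2$. This ledge kept its strategy in the preceding round, so $B_{k+1}\ge B_k-\kappa-C$. By Lemma 1(a), $D_k\ge B_{k+2}-\kappa-C\ge cs$.

During a jam, $\Delta D_k=2+w-p_k\ge1$. Enlarging $C$ once more covers jams that began earlier and proves the bound. The wall on a jammed edge therefore cannot advance, which gives the last assertion. ∎

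### C. Asymptotic Behavior

*Proof of Theorem 1.* In each round, every edge is adjacent to exactly one revising player. A push preserves the number of walls, a collision lowers it, and a mutation raises it by at most two. A mutation in round $t$ has probability at most $2e^{-\beta t/3}$. Hence
$$2\rho(t)-2\rho(t-1)\le4e^{-\beta t/3}-\Pr[\text{a given revising player has a collision in round }t].$$
It follows that $\rho(t)$ converges, and that each player has a finite expected number of collisions and mutations.

Almost surely, every finite window eventually sees only advances. To see this, enlarge the window by $m+1$ edges on each side and wait until its players are typical and its collisions have ended. Walls that remain in the larger window stop retreating, by Lemma 1(c). Walls that enter later must advance before they reach the smaller window, and then cannot retreat.

**(a)** Let $w<2$, and suppose some player, say $0$, changes infinitely often. Then infinitely many walls of one type, say right walls, advance across it. Every wall found in $[0,20]$ at a late time must eventually leave, since otherwise it would trap infinitely many walls behind it. In particular, at late times this window contains no right wall to the left of a left wall, and so no pit.

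Its peaks disappear and are not recreated. By Lemma 3 the same is then true of ledges in $[7,14]$. From then on $p_{10}\le1+w$. Also $p_{11}+p_{12}\ge3$, because neither player is a singleton and the two do not form a pair that loses on both sides. Thus $\Delta D_{10}\ge2-w>0$, and eventually no right wall can leave edge $10$. This is a contradiction.

So the configuration converges. The limit is ergodic and gives each strategy density $1/3$. It is therefore not constant, and $\lim\rho(t)>0$.

**(b)** Let $w\ge2$ and suppose $\lim\rho(t)>0$. By shift invariance, $2\rho(t)$ is the expected number of walls that were born on edge $0$ or $1$ and are alive at time $t$. Initial walls count as born at time $0$. The expected number ever born on these edges is finite. By dominated convergence, walls that never die have positive density.

By reflection symmetry and ergodicity, there is almost surely an immortal right wall to the left of an immortal left wall. Walls move at most one edge per round, so by (1) and Lemma 1(c) both eventually stop retreating. They cannot cross, so they come to rest. The interval between them eventually sees only advances, so it too becomes static.

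This static interval contains a right wall, on some edge $k$, for which the next wall to the right is a left wall. Edge $k-1$ also becomes static, since only advances occur near it. If $k$ is not a ledge, Lemma 2 is violated. If $k$ is a ledge, then $p_{k-1}\ge w=p_k$. So $B_k-B_{k-1}$ is bounded above, and (T2) forces $k$ to change. Both cases are impossible, so $\rho(t)\to0$.

Finally, suppose that with positive probability some player changes only finitely often. By cyclic symmetry and ergodicity, there are almost surely players that settle on different strategies. Then for some $n$, with positive probability, $[-n,n]$ contains a wall at all large times. This contradicts $\rho(t)\to0$. ∎

**Remark.** Under the simultaneous schedule of [1] on $\mathbb Z$, with $\epsilon\ge2\delta$, each player changes infinitely often with positive probability. Otherwise there would be a limiting configuration, which by symmetry and ergodicity would contain walls of both types with positive density. The argument above that excludes a static interval uses only (T1), (T2) and the payoffs, so it applies to that schedule as well.

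## IV. Community Sizes and Scaling

Throughout this section $2\le w<5$. We will use the following fact. If $u_0$ is large and $\lfloor\exp(u_n^{1/3})\rfloor\le u_{n+1}\le\exp(u_n^2)$ for all $n$, then
$$\log^*u_n=\log^*u_0+n+O(1).\tag{3}$$
Indeed, $u_{n+1}^{1/4}\ge\exp(u_n^{1/4})$ and $u_{n+1}^3\le\exp(u_n^3)$.

### A. Loss of the Initial Disorder

Let $u^+=\lfloor(1+\alpha)u\rfloor$ if $w>2$, and $u^+=\lfloor\exp(u^{1/3})\rfloor$ if $w=2$.

**Lemma 4.** *There is an even constant $M$ with the following property. If $M$ consecutive typical players share a strategy at time $u$, then the middle two keep it through time $u^+$, whatever the other players do.*

*Proof.* The stretch can be eroded only by pushes at its ends. For $w>2$, apply Lemma 1(b).

Let $w=2$. Up to time $u^+$ we have $\kappa\le u^{2/3}$. Also $p_x+p_{x+1}\le6$ for all $x$. Number the players of the stretch from the left, and let $t_k$ be the first round after $u$ in which $k$ changes. By Lemma 1(b), there is a constant $k$ such that erosion from the left cannot reach player $k$ before time $100u$. Take $M=2k+20$. It suffices to show that neither end can be the first to lose $k+2$ players by time $u^+$. By symmetry we treat the left end.

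We first show that the push at time $t_{k+1}$, if it occurs, is an advance. Let
$$\Psi=2B_{k+1}+2B_{k+2}-B_{k-1}-B_k=2D_k+B_k-B_{k-1}.$$
Then $\Psi(u)\ge-6u$. Moreover $\Delta\Psi\ge2$ before $t_k$, and $\Delta\Psi\ge0$ before $t_{k+1}$. So $\Psi\ge u$ on $[t_k,t_{k+1}]$. Suppose the push is a retreat, and let $s$ be the last earlier round in which $k$ changed. In that round $k$ copied $k-1$, so $B_k-B_{k-1}\le u^{2/3}$. By (2), $D_k(s)\le D_k(t_{k+1})\le u^{2/3}$. Thus $\Psi(s)\le3u^{2/3}$, a contradiction.

Now put $j=k+1$. Before $t_j$ we have $\Delta D_j\ge1$ and
$$\Delta(D_{j-2}+2D_{j-1})=3p_j+2p_{j+1}-p_{j-2}-p_{j-1}\ge1 .$$
At time $t_j$ we have $D_{j-1}\le\kappa$, so $D_j\ge u$ and $D_{j-2}\ge u$. As long as $j-1,j,j+1$ then keep their strategies,
$$\Delta D_j=1+2-3=0,\qquad\Delta D_{j-2}\ge1+3-4=0 .$$
So neither $j+1$ nor $j-1$ can be pushed by time $u^+$. Player $j$ cannot change either, because the wall on edge $j$ has advanced and cannot retreat. In particular $k+2$ keeps its strategy. ∎

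Fix a small $\gamma>0$. For an integer $r$, put $T=\lceil\sqrt r\rceil$. Let $\mathcal G_r(x)$ be the event that all players in $[x-r,x+r]$ are $T$-typical and that this interval contains at most $\gamma r$ walls at time $2T$.

The state of a player at time $t$ depends only on noise within distance $2t$. So for large $r$, the event $\mathcal G_r(x)$ depends only on noise within distance $2r$ of $x$. Its complement is negligible in $r$, for every fixed $\gamma$. Indeed, $\rho(2T)\to0$ by Theorem 1, and Hoeffding's inequality applies to the wall indicators in each residue class modulo $10T$.

Call a region *regular* during a period if it has no peaks or ledges and every change in it is an advance or the annihilation of a pit.

**Proposition 5.** *There is $c_0>0$ such that, for all small $\gamma$ and then all large $r$, the following hold on $\mathcal G_r(x)$ for the history of $[x-r/2,x+r/2]$ up to clock time $2c_0r$.*

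(a) *It is determined by the noise within distance $2r$ of $x$.*

(b) *At most $2\gamma r$ distinct walls appear in it after time $2T$, and each player changes at most $r$ times. If $[x-r,x+r]$ has at most one wall at time $2T$, this history contains no later collision.*

(c) *It is regular from clock time $c_0r$ on.*

*Proof.* **Step 1: A sealed region.** Put $u_0=2T$, $u_{n+1}=u_n^+$ and $I_0=[x-r,x+r]$. At time $u_n$, find the leftmost and rightmost stretches of $M$ equal strategies in $I_n$. Let $I_{n+1}$ be the interval whose endpoints are the inner middle players of these stretches.

By Lemma 4, the endpoints of $I_{n+1}$ and their outer neighbors do not change during the stage $[u_n,u_{n+1}]$. So no wall enters $I_{n+1}$ during this stage, and its evolution depends only on its own state and noise. We call this shrinking interval the *zone*.

If $d$ walls are discarded at one end in some stage, that end moves by at most $M(d+1)$. The number of walls in the zone never increases. The total length lost in $n$ stages is therefore at most $M(\gamma r+2n)$. For small $\gamma$, the construction continues for $n_r=\lfloor r/(8M)\rfloor$ stages, and the zone always contains $[x-r/2,x+r/2]$.

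For $n\le n_r$ we have $\ell(u_n)=c_1n+o(r)$. Here $c_1=\log(1+\alpha)/\log\mu$ if $w>2$, and $c_1=1$ if $w=2$, by (3). Taking $c_0=c_1/(24M)$ gives (a).

The zone sees at most $\gamma r$ collisions, and so at most $2\gamma r$ distinct walls. By Lemma 1(c), each wall crosses a given player at most twice. Each player therefore changes at most $2T+5\gamma r\le r$ times. A collision needs two walls, so (b) follows.

**Step 2: A quiet period.** Among the first $n_r/4$ stages, at least $1/(64M\gamma)$ consecutive stages contain no collision in the zone. Call this period $[u,u']$. By taking $\gamma$ small, we make its clock length larger than any required constant.

Until the first merger in the zone after time $u$, every wall in the zone was alive at time $u$. By Lemma 1(c), there are no retreats from time $2u$ until that merger, and hence no new peaks.

While a peak persists at $k$ during $[2u,u']$, edge $k+1$ changes state at most twice: a right wall may leave, and a left wall may arrive. By Lemma 2, all peaks are gone within $C$ clock units. By Lemma 3, after a further $C$ clock units no new ledge is created, again until the first merger.

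Now consider a maximal run of two or more right walls on consecutive edges $k,k+1,\dots$. Player $k$ is not a singleton and cannot become one. By Lemma 2(i), the wall on edge $k+1$ advances within $C$ clock units. All walls ahead of it in the run must have advanced first, so every ledge of the run has been destroyed. Runs of left walls dissolve in the same way.

Thus the zone has no ledges at time $u'$. A merger requires a ledge, so the first merger never happens. The zone is regular from $u'$ on, and $\ell(u')<c_0r$. ∎

### B. The Speed of a Wall

For large $L$, put $r_0=\lceil L^{1/10}\rceil$, and let $t_0$ be the first time with $\ell(t_0)\ge c_0r_0$. Let $\mathcal E_L$ be the event that $\mathcal G_r(x)$ holds for all $|x|\le L^3$ and all $r\ge r_0$. Its complement is negligible in $L$. On $\mathcal E_L$, the interval $[-L^3,L^3]$ is regular forever from time $t_0$, and each of its players has changed at most $r_0$ times by $t_0$.

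**Proposition 6.** *Fix $\eta\in(0,1)$. For small $\gamma$ and large $L$, the following holds on $\mathcal E_L$ whenever $t\ge t_0$ and $\ell(t)\le L$. Every wall in $[-2L^2,2L^2]$ at time $t$ was alive at time $t_0$, and has since advanced by between $\ell(t)-\eta L$ and $\ell(t)+\eta L$ edges.*

*Proof.* Let the wall be a right wall on edge $k_*$ at time $t$. Let $\nu$ be the number of walls that appear within distance $10L$ of $k_*$ during $[t_0,t]$. Proposition 5(b), with $r=\lceil CL\rceil$, gives $1\le\nu\le C\gamma L$. Fix a large constant $K$. Constants $C_K$ may depend on $K$ but not on $\gamma$.

**Free motion.** Suppose a right wall arrives on edges $k-1$, $k$, $k+1$ at times $a'$, $a$, $b$. Take $a'=t_0$ if it was on edge $k-1$ already at $t_0$. Call its visit to edge $k$ *free* if $a\ge Kt_0$ and no other wall is on edges $k-1,\dots,k+2$ during $[a/K,b)$.

For a free visit, from time $a/K$ on, $\Delta D_k$ equals $2$ before $a'$, equals $3$ between $a'$ and $a$, and equals $2-w$ after $a$. Hence
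$$D_k(a)=3a-a'+O(a/K).$$
If $w>2$, the wall advances when $D_k=O(\kappa)$, so
$$\frac ba=f\Big(\frac a{a'}\Big)+O(1/K),\qquad f(z)=\frac{w+1-1/z}{w-2}.$$
The map $f$ sends $[1,\infty)$ into $[\frac w{w-2},\frac{w+1}{w-2}]$. On this interval $0<f'\le1/8$, and the fixed point is $\mu$.

If $w=2$, the margin stays constant, at a value between $a$ and $4a$. Then (T1) and (T2) give $e^{\sqrt a}\le b\le e^{a^2}$, and (3) applies. In both cases,
$$n\text{ consecutive free visits take }n+O(1+n/K)\text{ clock units.}\tag{4}$$

**Upper bound.** Consider a stretch of equal strategies at a time $u\ge t_0$. The first right wall to enter it stays in front, and any follower stays at least two edges behind. By Lemma 1(b), the time exceeds $Ku$ after $C_K$ advances. From then on its visits are free, until the stretch is almost consumed.

Choose $K$ and then $n$ large. By (4), a stretch of $4n$ players loses at most $(1+\eta/4)n$ players at each end in $n$ clock units.

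Divide clock time into blocks of length $n$, and place a marker at $k_*-\lfloor\ell(t)+\eta L\rfloor$ at time $t_0$. At the start of each block, find the first stretch of $4n$ equal strategies beginning at or to the right of the marker. Move the marker to the player $\lfloor(1+\eta/2)n\rfloor$ sites from the left end of that stretch. This player does not change during the block. So a wall that is once to the left of the marker stays to its left.

A move that skips $d$ walls has length at most $(1+\eta/2)n+4nd$, and no wall is skipped twice. By time $t$ the marker has moved at most
$$(1+\eta/2)\ell(t)+2n+4n\nu .$$
For small $\gamma$ it is still to the left of $k_*$. Our wall has therefore always been to the right of the marker, in the regular region, where no walls are born. This proves that it was alive at time $t_0$, on some edge $k_0$, and gives the upper bound on $k_*-k_0$.

**Lower bound.** We trace a path backward from our wall at time $t$. Suppose the path is at a right wall on edge $k$ at time $s$. Let $a$ be the time at which this wall arrived there, or $t_0$ if that is later. Apply the first of these rules that fits.

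1. If another right wall was on edges $k-1,\dots,k+2$ during $[\max(t_0,a/K),s]$, *switch* to it at the last such time.
2. If $a<Kt_0$, stop.
3. Otherwise *step back* to edge $k-1$ at time $a-1$.

By Lemma 2, each operation covers at most $C_K$ clock units, and the path stops at clock time at most $\ell(t_0)+C_K=o(L)$.

Since there are no ledges, a switch always goes to a wall ahead of the current one. It moves the path at most two edges to the right. So there are at most $\nu$ switches, the path stays in $[k_0,k_*+2\nu]$, and there are at most $k_*-k_0+2\nu$ steps back.

A step back that follows another step back covers a complete visit. This visit is free unless it is *spoiled* by a left wall on edges $k-1,\dots,k+2$ during $[a/K,b)$.

Suppose one left wall spoils a visit to edge $k_1$ ending at time $b_1$, and also a later visit to edge $k_2$. It is then at or to the right of $k_2-1$ at time $b_1/K$, and it reaches $k_1+2$ by time $b_1$. Lemma 1(b) gives $k_2-k_1\le C_K$. The number of steps back in the segment of the path joining these visits is thus at most $C_K$ plus twice its number of switches.

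Starting at the first spoiled visit, take the segment that extends to the last visit spoiled by the same wall, and repeat. This covers all spoiled visits by at most $\nu$ disjoint segments. Hence at most $C_K\nu$ visits are spoiled.

All but $C_K\nu$ operations are therefore free visits, and these form at most $C_K\nu$ runs. By (4),
$$\ell(t)\le(1+C/K)(k_*-k_0)+C_K\nu+o(L).$$
Taking $K$ large and then $\gamma$ small completes the proof. ∎

### C. The Height Function

Let $e_k(t)\in\{-1,0,1\}$ be congruent to $\sigma_{k+1}(t)-\sigma_k(t)$ modulo $3$. Record each change of $\sigma_x$ as $+1$ or $-1$, and let $\Phi_x(t)$ be the sum of these records up to time $t$. Define
$$q_k(t)=e_k(t)-\Phi_{k+1}(t)+\Phi_k(t).$$
Pushes and annihilations leave every $q_k(t)$ unchanged, so $q_k=\lim_t q_k(t)$ exists almost surely. Define $S_0=0$ and $S_{k+1}-S_k=q_k$.

**Proposition 7.** *There is $\chi>0$ such that $S_{\lfloor ny\rfloor}/(\chi\sqrt n)$ converges in law to $W(y)$, uniformly on compact sets of $y$. Moreover $\mathbb E\max_{|y|\le n}S_y^2=O(n)$.*

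*Proof.* Fix a small $\gamma$. Let $R$ be the least $r$ large enough for Proposition 5 such that $\mathcal G_{r'}(k)$ holds for all $r'\ge r$. Then $R$ has negligible tails and $|q_k|\le2R+1$. If $R\le r$, then $q_k(t)$ has its final value from clock time $c_0r$ on. So $q_k$ has all moments. By Proposition 5(a), it is approximated in $L^2$, with negligible error, by a function of the noise within distance $2r$.

The variables $X_j=q_{2j}+q_{2j+1}$ are stationary. They are centered, because reflection sends $q_k$ to $-q_{-k-1}$.

We use the following theorem [13, Theorem 21.1]. Suppose a centered stationary sequence in $L^2$ is a shift-equivariant function of an i.i.d. sequence, and its $L^2$ errors of approximation by functions of range $r$ are summable in $r$. Then its covariances are absolutely summable. If their sum is positive, the partial sums obey the invariance principle with that variance.

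Write the covariance sum for $(X_j)$ as $2\chi^2$. For the maximal bound, expand $X_j$ as a telescoping sum of centered finite-range terms. Split each resulting sequence into independent residue classes and apply Doob's inequality. The bounds are summable because the approximation errors are negligible.

It remains to show that $\chi>0$. Suppose $\chi=0$. The covariances decay faster than every power, so the partial sums are bounded in $L^2$. By the coboundary theorem [14], this implies $X_j=g_j-g_{j+1}$, where the $g_j$ are the shifts of one square-integrable function of the noise.

Resample the noise in $[-10r,10r]$, and denote the new quantities by primes. Approximating $g_0$ by local functions shows that $g_j-g_j'\to0$ in $L^2$ as $|j|\to\infty$. Hence
$$\sum_{k=-2n}^{2n-1}(q_k'-q_k)\to0\quad\text{in probability.}\tag{5}$$

Take $r$ large, $T=\lceil\sqrt r\rceil$ and $J=[-20r,20r]$. Condition on the following event, which has positive probability and involves only noise in $J$.

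- In both systems, the players of $J$ are $T$-typical, and their noise forces them to keep their initial strategies through round $T$.
- In the first system these strategies are all $0$.
- In the second they are $1$ on $[-5r,0)$, $2$ on $[0,5r)$, and $0$ elsewhere in $J$.

Let $r'\ge r$ and $T'=\lceil\sqrt{r'}\rceil$. There are no mutations in $J$, so it contains at most $3+4T'$ walls at time $2T'$. Edges farther than $4T'+2$ from $J$ are unaffected by the conditioning at that time. So the conditional probability that $\mathcal G_{r'}(k)$ fails is still negligible in $r'$, uniformly in $k$ and $r$. Put $r_k=\max(r,\lceil\sqrt{|k|}\rceil)$. By a union bound, with positive conditional probability, $\mathcal G_{r'}(k)$ holds in both systems for all $k$ and all $r'\ge r_k$.

On this event, $q_k$ and $q'_k$ have their final values from clock time $c_0r_k$ on. If $|k|>15r$, they agree, by Proposition 5(a). If $|k|\le15r$, then $[k-r,k+r]$ contains at most one wall up to time $2T$. Proposition 5(b) then gives $q_k=e_k(0)$ and $q'_k=e'_k(0)$. So the sum in (5) equals $3$ for all large $n$, a contradiction. ∎

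### D. Growth and Aging

*Proof of Theorem 2.* Work on $\mathcal E_L$, and for $t\ge t_0$ define
$$H(x,t)=S_x+\Phi_x(t).$$
In the regular region, $H(x+1,t)-H(x,t)=e_x(t)$ and $|H(x,t_0)-S_x|\le r_0=o(\sqrt L)$. Every change of strategy raises $H$ by one. The height on the winning side of a wall, which we call its *level*, stays constant as the wall advances.

Put $H^*_x(n)=\max_{|y-x|\le n}H(y,t_0)$. We claim that for $|x|\le L^2$ and $2\eta L\le\ell(t)\le L$,
$$H^*_x\big(\ell(t)-2\eta L\big)\le H(x,t)\le H^*_x\big(\ell(t)+2\eta L\big).\tag{6}$$

If $H(x,t)=h>H(x,t_0)$, then the last change of $x$ was caused by an adjacent wall of level $h$. By Proposition 6, the winning side of that wall was within $\ell(t)+2\eta L$ of $x$ at time $t_0$. This proves the upper bound.

Now suppose $H(y,t_0)\ge h>H(x,t)$, say with $y<x$. At time $t$ there is a right wall of level $h$ between $y$ and $x$. It cannot have crossed $y$, whose height has always been at least $h$. So it has advanced fewer than $x-y$ edges, and Proposition 6 excludes $x-y\le\ell(t)-2\eta L$. This proves (6).

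In what follows we take $L=\ell(t)$, let $t\to\infty$, and then let $\eta\to0$.

**(b)** The number of changes of player $0$ is $H(0,t)+O(r_0)$. Apply (6) and Proposition 7.

**(c)** Player $0$ makes no change during $(s,t]$ exactly when $H(0,s)=H(0,t)$. By (6), this is implied by
$$H_0^*(\ell(s)-2\eta L)=H_0^*(\ell(t)+2\eta L),$$
and it implies
$$H_0^*(\ell(s)+2\eta L)\ge H_0^*(\ell(t)-2\eta L).$$
The maximum of $W$ on $[-\theta,\theta]$ is attained at a unique point. By Lévy's arcsine law, this point has density $1/(\pi\sqrt{\theta^2-y^2})$. By Proposition 7, both bounding probabilities tend to the probability that it lies in $[-1,1]$, which is $\frac2\pi\arcsin\frac1\theta$.

**(a)** Let $\ell(t)/\ell(s)\to\theta>1$, and let $Z$ count the changes in $[-L^2,L^2]$ during $(s,t]$. We compute $z=\mathbb E[Z;\mathcal E_L]/(2L^2)$ in two ways.

First, $Z=\sum_x\big(H(x,t)-H(x,s)\big)$ and $\mathbb E\max_{|y|\le1}W(y)=2/\sqrt\pi$. Proposition 7 supplies uniform integrability, so (6) gives
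$$z=\frac{2\chi}{\sqrt\pi}\Big(\sqrt{\ell(t)}-\sqrt{\ell(s)}\Big)+\big(O(\eta)+o(1)\big)\sqrt L .$$

Second, by Proposition 6, each wall alive at time $t$ made at least $\ell(t)-\ell(s)-2\eta L$ advances during $(s,t]$. Each wall alive at time $s$ caused at most $\ell(t)-\ell(s)+3\eta L$ changes. Walls within $2L$ of the ends of the interval account for $O(L^2)$ changes. Hence
$$\rho(t)\big(\ell(t)-\ell(s)-2\eta L\big)-O(1)\le z\le\rho(s)\big(\ell(t)-\ell(s)+3\eta L\big)+O(1).$$

Comparing the two computations gives
$$\limsup_{t\to\infty}\rho(t)\sqrt{\pi\ell(t)}\le\frac{2\chi}{1+\theta^{-1/2}},\qquad\liminf_{s\to\infty}\rho(s)\sqrt{\pi\ell(s)}\ge\frac{2\chi}{1+\theta^{1/2}}.$$
Letting $\theta\downarrow1$ completes the proof. ∎

## V. Conclusion

With alternating updates on the line, $\epsilon=2\delta$ is an exact phase boundary at every temperature, and the boundary itself belongs to the moving phase. A finite limiting community size exists only below it.

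For $2\delta<\epsilon<3+5\delta$, each move of an isolated wall multiplies the age of the system by about $\mu$. The transient matrix of [1] has $\mu=(5+\sqrt{17})/4\approx2.28$, so its clock gains less than two units between rounds 200 and 800. This is consistent with the stable sizes seen in simulations of that length. In the standard game, each move of an isolated wall is thermally activated and roughly exponentiates the age.

The system is glassy in a precise sense. For $2\delta<\epsilon<3+5\delta$, a player keeps its strategy from time $t$ to time $t^\theta$ with limiting probability $\frac2\pi\arcsin\frac1\theta$, whatever the temperature and payoffs. On the critical line the same law holds on the $\log^*$ clock.

We have not computed $\chi$, obtained the growth law for $\epsilon\ge3+5\delta$, or proved the full dichotomy for simultaneous updates. These problems remain open, as does the behavior in higher dimensions.
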